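# Thompson Sampling Can Have Nearly Linear Regret on a Fixed Action Set, and Posterior Tempering Prevents It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson Sampling from the $\alpha$-posterior ($\alpha$-TS) in linear bandits with a fixed action set and a fixed dimension $d$. Our main result is that ordinary Thompson Sampling need not have $\sqrt T$ regret in this setting, with any constant, even for a standard Gaussian prior and a correctly specified Gaussian likelihood. For large $d$ and every $\alpha\ge d^{-1/2}\operatorname{polylog}(d)$, including $\alpha=1$, we construct one compact action set and one unit parameter for which the expected regret is at least $cT^{1-\varepsilon}$ at every horizon $T$. Here $\varepsilon=\exp(-(\alpha^2d)^{1/40})$. We also show that tempering removes this failure. If $\alpha<2/(d+1)$, the expected regret on every fixed action set is $\sqrt T\operatorname{polylog}(T)$, although the temperature does not depend on the horizon. The lower bound uses a Cantor set of false parameters, among which the algorithm moves so as to fit its own reward noise. The upper bound compares the random design matrix with a deterministic one.

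**Keywords:** Thompson sampling, fractional posteriors, linear bandits, frequentist regret bounds, adaptive designs

## 1 Introduction

Thompson Sampling (TS) draws a parameter from the posterior and plays the action that is best for the draw. In the linear bandit, its regret averaged over the prior is $\tilde O(d\sqrt T)$ [12]. General guarantees at a fixed true parameter are known only after the posterior covariance has been inflated by a factor of order $d\log T$ [3, 4].

Jaiswal, Pati, Bhattacharya and Mallick [8] interpret this inflation as tempering, in which the likelihood is raised to a power $\alpha$. They work with a fixed compact action set and propose the following picture. Every fixed $\alpha\in(0,1)$ gives regret of order $\sqrt T\log T$, with a constant exponential in $\alpha d$, and the choice $\alpha=1/d$ makes the constant polynomial. On this view, tempering affects only the dependence on the dimension.

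Their argument conditions on the sequence of actions and then applies a Bernstein–von Mises theorem for fixed designs. That step is not available in a bandit. Later actions depend on earlier rewards, so conditioning on them changes the law of the noise. This leaves open the rate in $T$ of posterior sampling at a fixed temperature, and in particular that of ordinary TS.

We show that tempering changes the exponent of $T$.

- **Too little inflation gives nearly linear regret (Theorem 1).** If $d$ is large and $1/\alpha\le\sqrt d/\operatorname{polylog}(d)$, one fixed instance has regret $\Omega(T^{1-\varepsilon})$ as $T\to\infty$. The exponent $\varepsilon$ tends to zero faster than any power of $d$. The model is conjugate and correctly specified, and there are no contexts and no adversary.
- **Inflation of order $d$ gives the root-$T$ rate (Theorem 2).** If $1/\alpha>(d+1)/2$, every fixed action set has regret $\sqrt T\operatorname{polylog}(T)$. The factor $\log T$ in the usual inflation is not needed.

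The first result disproves the picture in [8] for general $\alpha$. It also answers in the negative the question, posed in [6], of whether ordinary TS has $\tilde O(d\sqrt T)$ expected regret on every fixed action set. The second result establishes, for the linear model, the rate in $T$ proposed in [8] at $\alpha=1/d$, with larger powers of $d$ and $\log T$.

## 2 Literature review

The closest lower bounds are due to Hamidi and Bayati [7]. They show that TS with a mismatched prior or noise law can have linear regret up to a horizon exponential in $d$, and one of their examples has a fixed action set. These examples require $d=\Omega(\log T)$, so they are compatible with a bound $e^{O(d)}\sqrt T\log T$. Theorem 1 rules out every bound of that form.

On the positive side, Abeille, Janz and Pike-Burke [2] prove that uninflated TS is nearly optimal on smooth, strongly convex action sets. Modified samplers attain the optimal rate without such geometry [6, 13]. Theorem 2 concerns the unmodified $\alpha$-posterior and an arbitrary action set.

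Lai and Wei [10] showed that least squares can be inconsistent under an adaptive design. They also introduced stability, meaning closeness of the design matrix to a deterministic matrix, as a condition for classical inference. Related lower bounds for self-normalized martingales appear in [5, 11]. Those lower bounds use covariates chosen with direct access to the past noise. We borrow their principle that a design can accumulate spurious evidence at a logarithmic rate. Our difficulty is to make TS generate such a design itself, when each action maximizes one noisy sample over one fixed set.

The upper bound combines a rough form of stability with the anti-concentration argument of [3, 4] and the self-normalized inequality of [1].

## 3 Problem setup

In round $t$ the learner plays $a_t\in\mathcal A\subset\mathbb R^d$ and observes $r_t=a_t^\top\theta_0+\eta_t$. Let $\mathcal F_t$ be the history after round $t$, and let $a_0$ maximize $a^\top\theta_0$ over $\mathcal A$. The gap of an action and the regret are
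$$\Delta(a)=(a_0-a)^\top\theta_0,\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta(a_t).$$
We write $\|x\|_V^2=x^\top Vx$ and denote the standard Gaussian tail function by $\bar\Phi$.

### 3.1 $\alpha$-Thompson Sampling

The prior is $\mathcal N(0,I_d)$, and the Gaussian likelihood with unit variance is raised to the power $\alpha\in(0,1]$. In each round, $\alpha$-TS draws $\theta_t$ from the resulting posterior and plays a maximizer of $a^\top\theta_t$. The maximizer is almost surely unique. With
$$V_t=\alpha^{-1}I_d+\sum_{s<t}a_sa_s^\top,\qquad Q_t=\sum_{s<t}a_s\eta_s-\alpha^{-1}\theta_0,$$
conjugacy gives
$$\theta_t-\theta_0\mid\mathcal F_{t-1}\ \sim\ \mathcal N\big(V_t^{-1}Q_t,\ \alpha^{-1}V_t^{-1}\big).\tag{1}$$
Ordinary TS is the case $\alpha=1$.

## 4 Assumptions

**Assumption 1 (Action space).** The set $\mathcal A$ is a compact subset of the Euclidean unit ball and does not change with time. Also $\|\theta_0\|\le1$.

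**Assumption 2 (Noise).** For all real $\lambda$, $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_{t-1},\theta_t]\le e^{\lambda^2/2}$.

The lower bound uses independent $\mathcal N(0,1)$ noise, for which the likelihood is exact.

## 5 Lower Bound for $\alpha$-TS

**Theorem 1 (Nearly linear regret).** There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $\alpha\in(0,1]$ satisfy $\alpha^2d\ge(\log d)^{80}$, and put $\varepsilon=\exp(-(\alpha^2d)^{1/40})$. Then there are $\mathcal A$ and $\theta_0$ satisfying Assumption 1, and a constant $c_{d,\alpha}>0$, such that under standard Gaussian noise
$$\mathbb P\big(\mathrm{Reg}(T)\ge T/32\big)\ \ge\ c_{d,\alpha}\,T^{-\varepsilon}\qquad\text{for all }T\ge1.$$
In particular, $\mathbb E[\mathrm{Reg}(T)]=\Omega(T^{1-\varepsilon})$.

The instance does not depend on $T$. Replacing $\mathcal A$ by its convex hull does not change the algorithm, so the action set may also be taken convex.

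### 5.1 The instance

Let $Z$ be the largest power of two with $Z^{36}\le\alpha^2d$. For large $d$ we have $Z\ge(\log d)^2$ and $Z/2\ge(\alpha^2d)^{1/40}$. Set
$$k=\lceil Z^{35}/\alpha^2\rceil,\qquad D=Z^8/\sqrt\alpha,\qquad U=Z^8/\alpha,\qquad \Lambda=U^4 .$$
Let $R=2^H$ be the least power of two with $R\ge U^8$, and put
$$\delta_n=R^{-n},\qquad \rho_n=\delta_{n-1}/4,\qquad x_j=e^{-jD^2/4}.$$
A large integer $n_0$ is chosen last.

We use $2k+2\le d$ coordinates, written $\theta=(\beta,\gamma,(q_i,m_i)_{i\le k})$. The pair $(q_i,m_i)$ is *block* $i$. All actions vanish on the remaining coordinates. The true parameter is $\theta_0=e_\beta$.

Define a binary tree of real numbers. Its root has level $n_0-1$, value $0$ and sign $+1$. A node $p$ of level $n-1$ has children $v=p\pm\delta_n$, with signs $s_v=\pm1$. Each integer $j\ge(n_0-1)H$ is a *rung*, and its level is $n(j)=\lfloor j/H\rfloor$.

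Identify vectors with linear forms, and let $L_{i,v}(\theta)=q_i+vm_i-\gamma v^2/2$. Each block $i$ and rung $j$ has two types of forms:
$$\begin{aligned}
&\text{tangents:}&& w=4^jL_{i,v}/\Lambda, && v\in[-1,1];\\
&\text{walls:}&& w=2^j\big(L_{i,v}/\rho_{n(j)}+s_v(m_i-\gamma v)\big), && v\text{ a node of level }n(j).
\end{aligned}$$
The action set consists of:

- the *block actions* $\tfrac12e_\beta+x_j(w-Ue_\beta)$, one for each form $w$ of each rung $j$;
- the *idle action* $\tfrac12e_\beta$;
- the *start-up actions* $e_\gamma/20$, $e_{q_i}/20$ and $e_{m_i}/20$;
- the optimal action $a_0=\tfrac{17}{32}e_\beta-\tfrac14e_\gamma$.

Since $\|w\|=O(4^j)$, the block actions converge to the idle action as $j\to\infty$. Hence $\mathcal A$ is compact, and it lies in the unit ball for large $n_0$. Every action other than $a_0$ has gap at least $1/32$.

**Proof sketch of Theorem 1.** The algorithm comes to believe that $\gamma\ge1/4$, although the true value is $0$. Under this belief, $a_0$ looks worse than the idle action.

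A block action beats the idle action only when its form exceeds a threshold about $D$ posterior standard deviations away. Informative plays are therefore rare, and the blocks hardly interfere with one another. The rungs become informative one after another, on an almost deterministic schedule.

The chance of such a rare play is very sensitive to the posterior mean. When the walls of two sibling nodes become informative, nearly all plays go to the one that the past noise favors. Those plays pull the estimate of $m_i/\gamma$ toward that node. Each block thus descends the tree along a branch selected to fit the noise.

In suitable units, a choice of branch is described by the diffusion $dY=\gamma\operatorname{sign}(Y)\,d\sigma+dB$, started from $\xi\sim\mathcal N(0,1/3)$. Its mean effect on the estimate of $\gamma$ is proportional to
$$\mu(\gamma)=\mathbb E\big[|\xi|(1-e^{-2\gamma|\xi|})\big]-\gamma/3.\tag{2}$$
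This is positive for small positive $\gamma$ and negative for large $\gamma$, so the false belief is stable.

The $k$ blocks together make the posterior precision of $\gamma$ grow like a large multiple of $\log t$. The probabilities of sampling $a_0$ are then summable. Each level of the tree fails with probability at most $e^{-Z/2}$, and there are $O(\log T)$ levels before time $T$. Appendix A gives the proof.

## 6 Frequentist Regret Bound

**Theorem 2 (General regret bound).** Suppose Assumptions 1 and 2 hold and $\kappa:=2-\alpha(d+1)>0$. Put $L=\log(3dT/\alpha)$. Then
$$\mathbb E[\mathrm{Reg}(T)]\le C_\kappa\,\Big(\frac{dL}{\alpha}\Big)^{C\alpha d/\kappa}\,d\,L^{3/2}\sqrt{T/\alpha},$$
where $C$ is absolute and $C_\kappa$ depends only on $\kappa$.

**Corollary 1.** For $d\ge2$ and $\alpha=1/d$, the expected regret is at most $(d\log 3T)^{C}\sqrt T$ for an absolute constant $C$. For $1/\alpha=2d\log(3d\log3T)$, it is $\tilde O(d^{3/2}\sqrt T)$.

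Both statements follow by substitution. The second shows that inflation of order $d\log(d\log T)$ suffices for the classical rate on a fixed action set.

**Proof sketch of Theorem 2.** Let $W$ be the largest squared standardized estimation error. A sample is optimistic in any given direction with probability about $p=e^{-\alpha W/2}$ or more. Because the action set is fixed, this determines $V_t$ up to a factor $\operatorname{poly}(d,L,1/\alpha)/p$.

Using the resulting deterministic matrix as the regularizer in the self-normalized inequality gives, roughly,
$$W\le d\log(1/p)+O\big(d\log(dL/\alpha)\big)=\tfrac{\alpha d}{2}\,W+O\big(d\log(dL/\alpha)\big).$$
For $\alpha d<2$, the error $W$ therefore grows like $\log\log T$ rather than $\log T$. Appendix B gives the proof.

## 7 Conclusion

On a fixed action set, the temperature governs the rate of regret in $T$. Inflation above $(d+1)/2$ always gives the exponent $1/2$. Inflation below $\sqrt d/\operatorname{polylog}(d)$ allows an exponent close to $1$, even in the correctly specified conjugate model.

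**Future directions.** The range of inflation between $\sqrt d$ and $d$ remains open. Theorem 1 does not show that the optimal action is missed forever with positive probability. Its dimension $d_0$ is very large and its constant $c_{d,\alpha}$ is very small, so it is a statement about rates. It would also be useful to extend Theorem 2 to non-conjugate generalized linear models.

## A Proof of Theorem 1

The letters $c,C$ denote positive absolute constants. Asymptotic notation refers to $Z\to\infty$ and is uniform in $\alpha$, the stage and the state.

We write $\mathrm{poly}$ for a quantity bounded by $U^C$; examples are $k,D,\Lambda$ and $R$. Since $U\le Z^8\sqrt d$ and $Z\ge(\log d)^2$, we have $\mathrm{poly}=e^{o(Z)}$ and $H\le Z$. Because $n_0$ is chosen last, any quantity tending to zero as $t\to\infty$ can be made negligible.

### A.1 Stages and good states

**The schedule.** Measure time by $\tau=2\log t/D^2$. For a rung $j$ write $y=\tau-j$, so that
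$$x_j^2=t^{-1}e^{D^2y/2}.\tag{3}$$
Use the base $b=4$ for walls and $b=16$ for tangents. Define
$$S_b(\tau)=\max_{l\in\mathbb Z}b^l(\tau-l),\qquad \lambda_j=b^{-j}S_b(\tau).$$
Rung $j$ attains this maximum exactly when $y\in[\frac1{b-1},\frac b{b-1}]$. Call the rung *current*, for the given type, if $y$ is within $1/Z$ of that interval.

Always $\lambda_j\asymp b^y$ and $\lambda_j\ge y$, with $\lambda_j=y$ for some current rung. Comparing with $l=j\pm1$ gives
$$y\le(1-c/Z)\lambda_j\qquad\text{if $y>-1/Z$ and $j$ is not current.}\tag{4}$$

For $n\ge n_0$, *stage $n$* consists of the rounds with
$$(n-1)H+\log_2Z\le\tau<nH+\log_2Z .$$
Let $t_n$ be its first round. Over one stage, $\sum_t1/t\le\mathrm{poly}$.

**Local coordinates.** Given a node $p_i$ of level $n-1$ for each block, set
$$\nu=e_\gamma+\sum_i\big(p_ie_{m_i}-\tfrac12p_i^2e_{q_i}\big),\qquad u_i=e_{q_i},\qquad u_i'=e_{m_i}-p_ie_{q_i}.$$
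With $K_i=L_{i,p_i}(\theta)$ and $X_i=m_i-\gamma p_i$, we have
$$\theta-\theta_0=(\beta-1)e_\beta+\gamma\nu+\sum_i(K_iu_i+X_iu_i').$$
The *nominal precisions* of $\beta,K_i,X_i$ are $t/4$, $S_{16}(\tau)/\Lambda^2$ and $S_4(\tau)$.

Let $J_t$ have columns $e_\beta,u_i,u_i'$, each divided by the square root of its nominal precision. Write $\tilde\beta,\tilde K_i,\tilde X_i$ for the corresponding normalized coordinates of $\theta-\theta_0$. Put
$$M_t=J_t^\top V_tJ_t,\qquad z_t=J_t^\top Q_t,\qquad g_t=J_t^\top V_t\nu .$$
Entries of $M_t$ between different blocks vanish.

We generate the sample by drawing its coordinate $\gamma_t$ first. By (1),
$$\gamma_t\sim\mathcal N\Big(\frac{\nu^\top Q_t-g_t^\top M_t^{-1}z_t}{\nu^\top V_t\nu-g_t^\top M_t^{-1}g_t},\ \frac{\alpha^{-1}}{\nu^\top V_t\nu-g_t^\top M_t^{-1}g_t}\Big).\tag{5}$$
Given $\gamma_t$, the normalized coordinates have law
$$\mathcal N\big(M_t^{-1}(z_t-\gamma_tg_t),\ \alpha^{-1}M_t^{-1}\big).\tag{6}$$

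**Definition 1 (Good state).** The state at $t_n$, with nodes $(p_i)$, is *good* if:

1. The diagonal entries of $M$ are within $2Z^{-3}$ of $1$. In absolute value, its $(K_i,X_i)$ entries are at most $U^{-2}$ and its off-diagonal $\beta$ entries are at most $e^{-Z/4}$.
2. $\|z\|_\infty\le Z^{4/5}$ and $\|g\|_\infty\le Z^{4/5}$.
3. $\mathcal I_n:=\nu^\top V_{t_n}\nu\ge kn/4$.

Write $N_n=\nu^\top Q_{t_n}$ and $\bar\gamma_n=N_n/\mathcal I_n$.

**Lemma 1 (One stage).** Condition on a good state at $t_n$ with $\bar\gamma_n\in[1/4,3]$. There is an event $\mathcal E_n$, determined by the end of the stage and of probability at least $1-e^{-Z/2}$, on which:

- the action $a_0$ is not played in the stage;
- the state at $t_{n+1}$ is good, for a choice of one child of each $p_i$;
- the increments $\Delta N=N_{n+1}-N_n$ and $\Delta\mathcal I=\mathcal I_{n+1}-\mathcal I_n$ are at most $\mathrm{poly}$ in absolute value.

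Moreover, with $\mu$ as in (2),
$$\mathbb E[\Delta N-\bar\gamma_n\Delta\mathcal I\mid\mathcal E_n]=k\big(\mu(\bar\gamma_n)+o(1)\big).$$

### A.2 Proof of Theorem 1 from Lemma 1

*Reaching a good state.* The idle action is the maximizer near $\beta=\gamma=1$, $q_i=-1$, $m_i=0$. A start-up action is the maximizer when its own coordinate is near $1$, $\beta$ is very negative, and the other coordinates are near $0$. Samples have full support, so every finite sequence of these actions has positive probability.

Take all $p_i=0$, and consider the following sequence before $t_{n_0}$. The actions $e_{m_i}/20$, $e_{q_i}/20$ and $e_\gamma/20$ are played $\lfloor400S_4\rfloor$, $\lfloor400S_{16}/\Lambda^2\rfloor$ and $400kn_0$ times, where $S_b$ is evaluated at round $t_{n_0}$. These are $o(t_{n_0})$ rounds as $n_0\to\infty$. All other rounds are idle.

Given this sequence, $Q_{t_{n_0}}$ has full support in the coordinates used. So, with positive probability, the state at $t_{n_0}$ is good, $|\bar\gamma_{n_0}-1|\le1/10$, and $a_0$ has not been played.

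*Staying in range.* Define a measure $\tilde{\mathbb P}$ by conditioning on this event and then, successively, conditioning the transition of each stage on $\mathcal E_n$. Stop if $\bar\gamma_n$ leaves $[1/4,3]$. Under $\tilde{\mathbb P}$,
$$\bar\gamma_{n+1}-\bar\gamma_n=\frac{\Delta N-\bar\gamma_n\Delta\mathcal I}{\mathcal I_n}+O(\mathrm{poly}/n^2).$$
The martingale part of the sum of the fractions has variance at most $\mathrm{poly}/n_0$. By Doob's inequality, with $\tilde{\mathbb P}$-probability at least $1/2$, this martingale and the accumulated errors stay below $1/100$ in absolute value forever. Each step is also smaller than $1/100$.

We have $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, $\mathbb E|\xi|^3<0.31$ and $\mathbb E|\xi|<1/2$. Therefore
$$\mu(\gamma)\ge\gamma(1/3-0.62\gamma)>1/200\ \text{ on }[1/4,1/2],\qquad \mu(\gamma)<-1/6\ \text{ on }[2,3].$$
On the event just described, $\bar\gamma_n$ can neither cross $[1/4,1/2]$ downward nor cross $[2,3]$ upward. It never leaves $[1/4,3]$.

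*Removing the conditioning.* At most $1+\frac12\log T$ stages start by time $T$, and each costs a factor at least $1-e^{-Z/2}$. Hence $a_0$ is never played up to time $T$ with probability at least $c_{d,\alpha}T^{-\exp(-Z/2)}\ge c_{d,\alpha}T^{-\varepsilon}$. ∎

### A.3 Regular plays and alarms

The rest of this appendix proves Lemma 1. Fix the stage, write $\delta=\delta_n$ and $\bar\gamma=\bar\gamma_n$, and suppress the block index. Sums over rounds start at $t_n$.

Call a sample *tame* if
$$|\gamma_t-\bar\gamma|\le Z^{-8},\qquad|\beta_t-1|\le t^{-1/3},\qquad|K|,|X|\le1\text{ in every block}.$$
For a tame sample, the idle action beats $a_0$ and all start-up actions.

Let $G=|\tilde K|+|\tilde X|$, evaluated at the sample. The next definitions are recursive in $t$. A play in the block is *regular* if:

- the sample is tame, $G\le ZU$, and the rung is current; and
- for a wall, its node is $p+\ell\delta$ with $\ell\in\{0,\pm1\}$ and $\ell Y_t\ge-Z^{-5}$.

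For a regular wall play, put $\ell_t=\ell$ and $f_t=\delta a_t^\top u'$. Otherwise put $\ell_t=f_t=0$. Define
$$\sigma_t=\sum_{s<t}f_s^2,\qquad A_t=\sum_{s<t}f_s^2\ell_s,\qquad Y_t=\sum_{s<t}f_s\eta_s+\bar\gamma A_t .$$

Any other block play with a tame sample is *stray*. Its *size* is $(a^\top\nu)^2$ plus the squares of the two block entries of $J_{t_n}^\top a$.

Moving this block's node to $p\pm\delta$ changes $\nu$ to $\nu^\pm=\nu\pm\delta u'-\delta^2u/2$. The *remainders* of a play in the block are
$$\delta a_t^\top u'-f_t,\qquad a_t^\top\nu+f_t\ell_t,\qquad a_t^\top\nu^\pm-f_t(\pm1-\ell_t).$$

An *alarm* occurs in a round if any of the following happens.

- **(A1)** The sample is not tame, or $|\eta_t|>\log t$.
- **(A2)** The total size of all stray plays exceeds $e^{-Z}$.
- **(A3)** In some block, the total contribution of regular walls to $u'^\top Vu'$, or of regular tangents to $u^\top Vu$, differs from its compensator by more than $e^{-Z}$ times the nominal precision at $t_n$. The compensator sums expectations given $\mathcal F_{s-1}$ and $\gamma_s$.
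- **(A4)** An entry of $J_{t+1}^\top\sum_{s\le t}a_s\eta_s$ exceeds $Z^{3/4}$ in absolute value. Or, in some block, $|\sum f_s\eta_s|$ or $|\sum f_s\ell_s\eta_s|$ exceeds $Z^2$, or the sum of one of the remainders times $\eta_s$ exceeds $Z^{-11}$ in absolute value.
- **(A5)** In some block, $\sigma_{t+1}\ge Z^{3/2}$ and $|Y_{t+1}|\le Z$.

Let $\mathcal E_n$ be the event that the stage has no alarm. We shall show that the following bounds hold until the first alarm.

- **(S1)** Part 1 of Definition 1 holds with the bounds $3Z^{-3}$, $2U^{-2}$ and $2e^{-Z/4}$.
- **(S2)** In absolute value, the entries of $z_t$ and the $\beta$ entry of $g_t$ are at most $2Z^{4/5}$. The block entries of $g_t$ are at most $2Z^{4/5}+2\sqrt{\sigma_t}$.
- **(S3)** Each remainder has sum of squares at most $U^{-3}$, and
$$\sigma_t=\delta^2S_4(\tau)(1+O(Z^{-3}))+O(Z^{-10})\le Z^2/3 .$$
- **(S4)** If $|\gamma-\bar\gamma|\le Z^{-8}$, then $\delta u'^\top(Q_t-\gamma V_t\nu)=Y_t+O(Z^{-6})$.

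### A.4 One round

**Lemma 2.** Suppose (S1)–(S4) hold at $t$. Condition on $\mathcal F_{t-1}$ and on a value $\gamma_t$ within $Z^{-8}$ of $\bar\gamma$. In each block:

**(a)** For each type and current rung $j$, the probability $\pi_j$ of a regular play of that type and rung satisfies
$$\pi_j=\exp\big(-\tfrac{D^2}2(\mathsf m\lambda_j+O(Z^{-6}))\big).$$
Here $\mathsf m$ is the $X$ diagonal entry of $M_t$ for walls, and the $K$ diagonal entry for tangents.

**(b)** The expected stray size in this round is at most $e^{-cZ^2}\big(1/t+\sum_jx_j^2\pi_j\big)$, where the sum is over current wall rungs.

*Proof.* By (S1), $M_t^{-1}$ differs from the inverse of the diagonal of $M_t$ by $O(U^{-2})$ in the maximum row-sum norm. By (6) and (S2), the normalized coordinates have means $O(Z)$, variances $(1+O(Z^{-3}))/\alpha$, and correlations $O(U^{-2})$. Recall that $\alpha U^2=D^2$. A block action beats the idle action exactly when $w(\theta_t)>U\beta_t$.

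*Step 1: bounds on the forms.* Put $r=v-p$ and $\rho=\rho_{n(j)}$. In local coordinates,
$$\begin{aligned}
\text{tangent:}\quad&w=\frac{4^j}{\Lambda}\Big(K+rX-\frac{\gamma r^2}2\Big),\\
\text{wall:}\quad&w=2^j\Big(\frac K\rho+\Big(s_v+\frac r\rho\Big)X-\gamma\Big(s_vr+\frac{r^2}{2\rho}\Big)\Big).
\end{aligned}\tag{7}$$
Let $h=K+X^2/(2\gamma)$ and $\hat v=p+X/\gamma$. Then $L_v=h-\gamma(\hat v-v)^2/2$, and a wall equals
$$2^j\big[h/\rho+\gamma F(s_v(\hat v-v))\big],\qquad F(x)=x-x^2/(2\rho).$$
The positive part $F^+$ is $1$-Lipschitz and supported on $[0,2\rho]$. Also $2^j/\rho\le4\cdot4^j/R$.

If a form of either type is positive, then $|\hat v-v|\le2\rho+\sqrt{2h^+/\gamma}$. Its value, and its coefficients in $(\tilde K,\tilde X,\gamma)$, are therefore bounded by
$$\mathrm{poly}\cdot16^{|y|}(1+G)^2.\tag{8}$$

For a wall of level $n'\le n$, we have $F^+(s_v(p-v))\le2^{-j}$. There are three cases.

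- If $v$ is $p$ or an ancestor of $p$, then $|p-v|\le2\delta_{n'+1}\le2^{-j}$.
- If $v$ is a sibling of such a node, or a child of $p$, then $s_v(p-v)<0$.
- Otherwise $|p-v|\ge\delta_{n'-1}=4\rho$.

Consequently, if $y>-1/Z$ and $G\le2^{y+1}ZU$, then
$$w\le2^j|X|+5\ \text{ for walls},\qquad w\le4^jK/\Lambda+1\ \text{ for tangents}.\tag{9}$$
For a current wall rung and $G\le ZU$, a node in the third case has $|\hat v-v|>2\rho$, so $w\le1$ and it cannot be played. The only candidates are $p$ and its sibling at level $n-1$, and $p\pm\delta$ at level $n$.

*Step 2: current rungs.* Let $w$ be a current wall with node $p$ or $p\pm\delta$. Put $\zeta=(U-\mathbb Ew)/\operatorname{sd}(w)$. By (7),
$$\zeta^2=D^2\big(\mathsf m\lambda_j+O(Z^{-6})\big).$$
The probability of playing this wall with a tame sample is at most $2\bar\Phi(\zeta)$.

Conversely, the event $U+e^{-Z}\le w(\theta_t)\le1.1U$ has probability at least $0.9\,\bar\Phi(\zeta)$. Given any such value of $w$, every normalized coordinate other than this block's $\tilde X$ has mean $O(Z)$ and variance at most $2/\alpha$. All of them are then at most $U/100$ in absolute value, except with probability $\mathrm{poly}\cdot e^{-cD^2}$. In that case the sample is tame, $G\le ZU$, and this wall wins, for the following reasons.

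- By (9), all tangents of rung at most $j$, and all walls of rung at most $j$ in other blocks, are below their thresholds.
- Older walls in this block are at most $0.6U$, again by (9).
- The other candidate wall of rung $j$ has the opposite sign and is negative.
- By (8), every later rung gains less than $x_je^{-Z}/2$ over the idle action, since $x_{j+l}=x_je^{-lD^2/4}$.

Thus the wall is played, with a tame sample and $G\le ZU$, with probability between $\bar\Phi(\zeta)/2$ and $2\bar\Phi(\zeta)$. At least one such wall of each current rung meets the sign condition for regularity. This proves (a) for walls.

For tangents, apply the same argument to the linear form $4^jK/\Lambda$, with $\tilde K$ in place of $\tilde X$. The best tangent of rung $j$ is at least this form, and by (9) exceeds it by at most $1$. This proves (a).

*Step 3: wrong walls at a current rung.* Suppose the level is $n$ and $|Y_t|>Z^{-5}$. By (S4), (6) and $\delta\sqrt{S_4}\le Z/2$, the mean of $\tilde X$ has the sign of $Y_t$ and magnitude at least $Z^{-6}$. By (7), the wrong child's wall has a mean smaller by at least $cZ^{-6}$ than the other child's wall.

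Suppose instead that the level is $n-1$. Then $\sigma_t\le1$, so $\tilde X$ has mean $O(Z^{4/5})$. Since $2^j\delta_{n-1}\ge Z/2$, the sibling's wall has a mean smaller by at least $cZ$ than the wall of $p$.

In both cases the two standard deviations are of order $\alpha^{-1/2}$ and have ratio $1+O(U^{-4})$. The wrong wall's value of $\zeta$ is therefore larger by at least $c\sqrt\alpha Z^{-6}$. Now use $\bar\Phi(\zeta+x)\le e^{-\zeta x}\bar\Phi(\zeta)$ for $x\ge0$, and $D\sqrt\alpha=Z^8$. The wrong wall is played with a tame sample with probability at most $Ce^{-cZ^2}\pi_j$. Its size is at most $\mathrm{poly}\cdot x_j^2$.

*Step 4: other stray plays.* By (3) and (8), a play of rung $j$ has size at most
$$t^{-1}e^{D^2y/2}\,\mathrm{poly}\cdot256^{|y|}(1+G)^4.\tag{10}$$
For rungs with $y\le-1/Z$, the expectations of (10) sum to at most $e^{-Z^2}/t$. The same bound holds for current rungs on $\{G>ZU\}$, an event of probability at most $e^{-cZ^2D^2}$.

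Finally, let $y>-1/Z$ with $j$ not current. By (9), a play requires either $G>2^{y+1}ZU$, or that the relevant normalized coordinate exceed $(U-6)\sqrt{\lambda_j}$ in absolute value. By (4), the probability is at most
$$e^{-cZ^2D^24^y}+e^{-\frac{D^2}2\lambda_j(1-Z^{-2})}\le\exp\Big(-\frac{D^2}2\Big(y+\frac{c(1+|y|)}Z\Big)\Big).$$
Hölder's inequality gives $\mathbb E[(1+G)^4\mathbf 1_E]\le\mathrm{poly}\cdot\mathbb P(E)^{1-Z^{-2}}$ for any event $E$. Applying this to (10) and summing over $j$ gives at most $e^{-Z^2}/t$. This proves (b). ∎

### A.5 Control of the state

**Lemma 3.** If no alarm occurs before round $t$, then (S1)–(S4) hold at $t$. On $\mathcal E_n$, choose in each block the child $p+s^*\delta$, where $s^*=\operatorname{sign}Y_{t_{n+1}}$. The resulting state is good, and
$$\begin{aligned}
\Delta\mathcal I&=\sum_{\text{blocks}}\Big(\sum_tf_t^2(s^*-\ell_t)^2+o(1)\Big),\\
\Delta N&=\sum_{\text{blocks}}\Big(\sum_tf_t(s^*-\ell_t)\eta_t+o(1)\Big).
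\end{aligned}\tag{11}$$

*Proof.* We use induction on $t$.

*Off-diagonal entries and remainders.* A regular play has normalized coefficient of order $x_j$ in its own coordinate, which is $X$ for a wall and $K$ for a tangent. By (S1) at earlier times, $\sum x_j^2\le C$ over the regular plays of one block, type and rung. Only $O(H)$ rungs are current during the stage.

A played tangent has the value $v$ closest to $\hat v$. A regular tangent therefore has $|r|\le|X|/\gamma_t\le CZU2^{-\tau}$. By (7), every regular play has normalized coefficient $O(x_jZU^{-3})$ in its other block coordinate, and remainders $O(x_jZ^2U^{-2})$.

Together with the absence of (A2), this bounds the new contribution to the $(K,X)$ entry by $o(U^{-2})$. It also gives the remainder bounds in (S3).

Current rungs have $y\ge1/20$. By (3), the number of regular plays before $t$ is at most $\mathrm{poly}\cdot te^{-D^2/40}$. Apply Cauchy–Schwarz separately to regular and stray plays. The new contributions to the off-diagonal $\beta$ entries of $M_t$, and to the $\beta$ entry of $g_t$, are then $O(e^{-Z/2})$. Every action played in the stage has $\beta$ coordinate arbitrarily close to $1/2$, which controls the $\beta$ diagonal entry.

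*Block diagonal entries.* Consider one such entry $\mathsf m$. Up to $O(U^{-2})$ times the nominal precision, the unnormalized entry increases by the compensator in (A3). By (3) and Lemma 2(a), the compensator's increment divided by the nominal precision is
$$\frac1t\sum_{j\text{ current}}\exp\Big(\frac{D^2}2\big(y-\mathsf m\lambda_j+O(Z^{-6})\big)\Big).$$
This is at most $e^{-Z^2}/t$ if $\mathsf m\ge1+Z^{-3}$, and at least $e^{Z^2}/t$ if $\mathsf m\le1-Z^{-3}$. The nominal precision is increasing, with relative increments $O(1/t)$. One round changes $\mathsf m$ by $O(e^{-Z})$.

Look back to the last time that $|\mathsf m-1|\le Z^{-3}$, or to $t_n$ if there is none. This gives $|\mathsf m-1|\le2Z^{-3}+O(U^{-2})$ and completes (S1).

The nominal precision grows by a factor between $R$ and $\mathrm{poly}$ over the stage. So $\mathsf m$ cannot remain outside the band $|\mathsf m-1|\le Z^{-3}$ throughout. At the end of the stage we therefore have $|\mathsf m-1|\le Z^{-3}+O(U^{-2})$.

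*The remaining bounds.* The bound on $z_t$ follows from the absence of (A4). The bound on the block entries of $g_t$ follows from Cauchy–Schwarz and the second remainder.

At $t_n$ we have $\delta\sqrt{S_4}=O(Z/R)$, so earlier rounds contribute $O(Z^2/R)$ to the quantities below. The remainder bounds, Cauchy–Schwarz and the absence of (A4) give
$$\delta^2u'^\top V_tu'=\sigma_t+O(Z^{-10}),\qquad\delta u'^\top V_t\nu=-A_t+O(Z^{-10}),$$
$$\delta u'^\top Q_t=\sum_{s<t}f_s\eta_s+O(Z^{-10}).$$
These imply (S3) and (S4), since $|A_t|\le Z^2$.

*The end of the stage.* Let $\nu'$ correspond to the chosen children. The coordinates of $\nu'-\nu$ in the basis $J_{t_n}$ are $O(Z/R)$. Replacing $\nu$ by $\nu'$ in $\mathcal I_n$ and $N_n$ thus changes them by $o(1)$ per block. The remainder bounds now give (11), and both increments are at most $\mathrm{poly}$.

Before $\tau=nH+1/3-1/Z$, no wall rung of level $n$ is current, so $\ell_t=0$. At that time $\sigma_t=1/3+o(1)$. Hence $\Delta\mathcal I\ge k/4$, which is part 3 of Definition 1.

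Since (A5) does not occur and the steps of $Y$ are small, $Y_t$ has sign $s^*$ once $\sigma_t\ge Z^{3/2}$. All later regular wall plays have $\ell_t=s^*$. Thus $\sum_t(a_t^\top\nu')^2=O(Z^{3/2})$ in each block. By Cauchy–Schwarz, the stage contributes $O(Z^{3/4})$ to the block entries of the new $g$. Its contribution to the $\beta$ entry is $o(1)$, as above.

In the new normalization, all contributions from before $t_n$ shrink by a factor at least $R/2$. Finally, the new vector $u'$ is $u'-s^*\delta u$. This adds only an $O(Z/\Lambda)$ multiple of the $K$ column of $J$ to the $X$ column. Parts 1 and 2 of Definition 1 follow. ∎

### A.6 Alarms are rare

From now on, stop all sums at the first alarm. Omit that round if its sample or action raises the alarm, which is known before $\eta_t$ is drawn.

Given the action, the increment of $Y$ is $f\eta+\bar\gamma f^2\ell$. We have $\sum f^2\le Z^2$, and by (3), $\max|f|\to0$ as $n_0\to\infty$. Third-order terms in the Taylor expansions below are therefore negligible.

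**Lemma 4.** $\mathbb P(\mathcal E_n^c)\le e^{-Z/2}$.

*Proof.* We bound the probability that each kind of alarm occurs first. Lemmas 2 and 3 apply up to that time.

(A1) Within the stage, $\nu^\top V_t\nu$ and $\nu^\top Q_t$ change by at most $\mathrm{poly}$. By (5), for large $n_0$, the mean of $\gamma_t$ is within $Z^{-9}$ of $\bar\gamma$, and its variance is at most $8/(\alpha kn)$. Since $\log t\le nZ^{17}/\alpha$,
$$\mathbb P\big(|\gamma_t-\bar\gamma|>Z^{-8}\big)\le2\exp(-cnZ^{19}/\alpha)\le t^{-2}.$$
Gaussian tails bound the probability of the other parts of (A1) by $t^{-2}$ for large $t$. The sum over $t\ge t_{n_0}$ is negligible.

(A2) By Lemma 2(b) and the bound $\sum x_j^2\le C$ per block, type and rung, the expected total stray size is at most $\mathrm{poly}\cdot e^{-cZ^2}$. Markov's inequality bounds the probability by $e^{-Z}$.

(A3) In units of the nominal precision at $t_n$, the increments are nonnegative and have sum at most $\mathrm{poly}$. They tend to zero uniformly as $n_0\to\infty$. The compensated sum thus has negligible variance, and Doob's inequality applies.

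(A4) A martingale $\sum c_s\eta_s$, with $c_s$ known before $\eta_s$ and $\sum c_s^2\le v$, ever exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2v)}$. For the entries involving $J$, split the stage into $\mathrm{poly}$ intervals on which $t$ at most doubles, and use (S1). For the other sums use (S3). The total probability is at most $\mathrm{poly}\cdot e^{-cZ^{3/2}}$.

(A5) After $\tau=nH+1/3+1/Z$, every regular wall has $\ell=\operatorname{sign}Y$ unless $|Y|\le Z^{-5}$. Let $\psi(x)=1/\cosh(x/4)$. For $\ell=\operatorname{sign}x$ and $\bar\gamma\ge1/4$,
$$\frac{\frac12\psi''+\bar\gamma\ell\psi'}{\psi}=\frac{\tanh^2(x/4)}{16}-\frac1{32}-\frac{\bar\gamma|\tanh(x/4)|}4\le-\frac1{32}.$$
For $|x|\le Z^{-5}$ the left side is at most $-1/33$, whatever $\ell$ is.

So $\psi(Y_t)e^{\sigma_t/40}$ is a supermartingale from that time on, with initial value at most $2$. The maximal inequality bounds the probability of (A5) by $2k\cosh(Z/4)e^{-Z^{3/2}/40}$.

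Adding the five bounds proves the lemma. ∎

### A.7 The drift

It remains to compute the expectation in Lemma 1. Put
$$\varphi(x)=\operatorname{sign}(x)\big(1-e^{-2\bar\gamma|x|}\big),\qquad\Psi_t=\varphi(Y_t)(Y_t+\bar\gamma A_t)-\bar\gamma\sum_{s<t}f_s^2(1+\ell_s^2).$$
On $\mathcal E_n$ we have $Z<|Y_{t_{n+1}}|\le CZ^2$, so $\varphi(Y_{t_{n+1}})=s^*+O(e^{-Z/2})$. Expanding (11) shows that one block contributes
$$\Psi_{t_{n+1}}-\sum_tf_t\ell_t\eta_t+o(1)$$
to $\Delta N-\bar\gamma\Delta\mathcal I$.

The stopped martingale $\sum f\ell\eta$ has mean zero. Both it and the stopped $\Psi$ have second moments at most $\mathrm{poly}$. By Lemma 4, conditioning on $\mathcal E_n$ changes their means by $o(1)$. It therefore suffices to prove $\mathbb E\Psi_{t_{n+1}}=\mu(\bar\gamma)+o(1)$. We split the stage into three periods.

*Before $\tau=nH+1/3-1/Z$.* Here $\ell=0$, so $Y=\sum f\eta$ and $\Psi=Y\varphi(Y)-\bar\gamma\sigma$. At the end of this period, $\sigma\le1/3+o(1)$ always, and $\sigma\ge1/3-o(1)$ unless an alarm has occurred.

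Add to $Y$ a conditionally centered Gaussian variable that brings the total conditional variance up to this deterministic upper bound. The sum is exactly Gaussian, as its characteristic function shows. The added term is $o(1)$ in $L^2$. Since $x\varphi(x)$ is Lipschitz, $\mathbb E\Psi=\mu(\bar\gamma)+o(1)$ at the end of the period.

*While $|\tau-nH-1/3|\le1/Z$.* By Taylor's formula, the drift of $\Psi$ per unit of $\sigma$ is
$$(Y+\bar\gamma A)\big(\tfrac12\varphi''+\bar\gamma\ell\varphi'\big)+2\bar\gamma\ell\varphi+\varphi'-\bar\gamma(1+\ell^2).\tag{12}$$
Since $\varphi'$ is Lipschitz, the drift is $O(1+|Y|+|A|)$ everywhere, including near the jump of $\varphi''$ at $0$. In this period $\sigma$ increases by $o(1)$ and stays below $1$. The mean of $\Psi$ therefore changes by $o(1)$.

*Afterwards.* We have $\varphi'(x)=2\bar\gamma e^{-2\bar\gamma|x|}$ and $\varphi''(x)=-2\bar\gamma\operatorname{sign}(x)\varphi'(x)$. So (12) vanishes when $\ell=\operatorname{sign}Y$. Only rounds with $|Y|\le Z^{-5}$ contribute, and there the drift is $O(Z^2)$.

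Let $\chi$ be the even convex function with $\chi(0)=\chi'(0)=0$ and $\chi''=\mathbf 1_{[-2Z^{-5},\,2Z^{-5}]}$. Then $|\chi'|\le2Z^{-5}$. Taylor's formula for $\chi(Y)$ gives
$$\mathbb E\sum_tf_t^2\,\mathbf 1\{|Y_t|\le Z^{-5}\}\le CZ^{-5}\big(\mathbb E|Y_{t_{n+1}}|+Z^2\big)=O(Z^{-3}).$$
This period changes the mean of $\Psi$ by $O(Z^{-1})$.

Summing over the $k$ blocks proves Lemma 1 and completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Symbols introduced in Appendix A are reused here with new meanings. Put
$$\xi_t=\sum_{s<t}a_s\eta_s,\qquad H_t=\sum_{s<t}a_sa_s^\top,\qquad W=\max_{t\le T}\|\xi_t\|^2_{V_t^{-1}}.$$
We use three known facts.

- **Self-normalized bound** [1, Theorem 1]. For a deterministic $\Gamma\succ0$, with probability at least $1-\delta$, for all $t$,
$$\|\xi_t\|^2_{(\Gamma+H_t)^{-1}}\le\log\frac{\det(\Gamma+H_t)}{\det\Gamma}+2\log\frac1\delta .$$
- **Elliptical potential** [1, Lemma 11]. $\sum_{t\le T}\|a_t\|^2_{V_t^{-1}}\le2dL$.
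- **Optimal design** [9]. Every nonempty compact $\mathcal B\subset\mathbb R^d$ supports a probability measure whose second-moment matrix $\Gamma$ satisfies $aa^\top\preceq d\,\Gamma$ for all $a\in\mathcal B$.

Apply the first fact with $\Gamma=\alpha^{-1}I_d$, and use Gaussian tails in (1) and $d\le2/\alpha$. With probability at least $1-T^{-2}$, for all $t\le T$,
$$\begin{gathered}
W\le CdL,\qquad\|\theta_t-\theta_0\|_{V_t}\le B:=C\sqrt{dL/\alpha},\\
|a_0^\top(\theta_t-\theta_0)|\le C\sqrt{L/\alpha}\,\|a_0\|_{V_t^{-1}}.
\end{gathered}\tag{13}$$
On this event, since $a_t$ maximizes $a^\top\theta_t$, every $a\in\mathcal A$ satisfies
$$\Delta(a_t)+a^\top(\theta_t-\theta_0)\le\Delta(a)+B\|a_t\|_{V_t^{-1}}.\tag{14}$$

*Step 1: nearly optimal actions are explored.* Fix an integer $w$ with $0\le w\le CdL+1$. Let $T_w$ be the first $t\le T$ with $\|\xi_t\|^2_{V_t^{-1}}>w$, or $T+1$ if there is none. For $t<T_w$ and any $\mathcal F_{t-1}$-measurable $a$, (1) gives
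$$\mathbb P\big(a^\top(\theta_t-\theta_0)\ge\alpha^{-1/2}\|a\|_{V_t^{-1}}\mid\mathcal F_{t-1}\big)\ge p_w:=\bar\Phi(\sqrt{\alpha w}+2).$$

Let $\mathcal D$ be the set of integer powers of two in $[1/T,2]$. For $r\in\mathcal D$, define
$$\omega_t(r)=\max\{\|a\|_{V_t^{-1}}:a\in\mathcal A,\ \Delta(a)\le r\}.$$
This is nonincreasing in $t$, because the action set is fixed.

Call a round $t<T_w$ a *trial* if $\omega_t(r)>2\sqrt\alpha\,r$. Call it a *success* if, in addition, the action attaining $\omega_t(r)$ has $a^\top(\theta_t-\theta_0)\ge2r$. Each trial succeeds with conditional probability at least $p_w$. By (14), a success forces $\|a_t\|_{V_t^{-1}}\ge r/B$. So there are at most $2dLB^2/r^2$ successes.

The probability that $n$ trials occur and fewer than $np_w/2$ of the first $n$ succeed is at most $e^{-np_w/8}$. Take $K=C'dLB^2$ with $C'$ a large absolute constant, and $n=\lceil K/(2p_wr^2)\rceil$. A union bound over $w$ and $r$ gives an event $\mathcal G$, of probability at least $1-2T^{-2}$, on which (13) holds and
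$$\omega_t(r)\le2\sqrt\alpha\,r\qquad\text{whenever }K/(p_wr^2)\le t\le T_w.\tag{15}$$

On $\mathcal G$, it follows that $\|a_0\|_{V_t^{-1}}\le4\sqrt{\alpha K/(p_wt)}$ for $t<T_w$. When no $r$ qualifies in (15), this follows instead from $\|a_0\|_{V_t^{-1}}\le\sqrt\alpha$. By (13) and (14),
$$\Delta(a_t)\le B\|a_t\|_{V_t^{-1}}+C\sqrt{LK/(p_wt)}.$$
Summing gives
$$\sum_{t<T_w}\Delta(a_t)\le C\sqrt{LKT/p_w},\qquad\sum_{t<T_w}\Delta(a_t)^2\le CL^2K/p_w.\tag{16}$$

*Step 2: comparison with a deterministic matrix.* Let $\Gamma_r$ be an optimal-design matrix for $\{a\in\mathcal A:\Delta(a)\le r\}$. For a power of two $m$ with $1\le m\le T$, define
$$\mathcal D_m=\{r\in\mathcal D:r^2\ge K/(p_wm)\},\qquad V^*_m=\alpha^{-1}I_d+\sum_{r\in\mathcal D_m}r^{-2}\Gamma_r .$$
We claim that on $\mathcal G$, for $m\le t<2m$ and $t\le\min(T_w,T)$,
$$\frac{V_m^*}{C_1L}\preceq V_t\preceq\frac{CdL^2K}{p_w}V_m^*,\tag{17}$$
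where $C_1$ is absolute.

For the left inequality, (15) gives $r^{-2}\Gamma_r\preceq4V_t$ for each of the $O(L)$ values $r\in\mathcal D_m$.

For the right inequality, first suppose that $\mathcal D_m$ is empty. Then $t\le K/p_w$, and the bound is immediate. Otherwise let $r_0=\min\mathcal D_m$, so that $t\le8K/(p_wr_0^2)$. Plays with gap at most $r_0$ contribute at most $td\,\Gamma_{r_0}$ to $V_t$. For each $r>r_0$, (16) allows at most $CL^2K/(p_wr^2)$ plays with gap in $(r/2,r]$, and each contributes at most $d\,\Gamma_r$. This proves (17).

*Step 3: the tail of $W$.* Put $\epsilon=\kappa/8$. For each $m$, apply the self-normalized bound with the deterministic matrix $\Gamma=\epsilon V_m^*/(C_1L)$.

On $\mathcal G\cap\{W>w\}$, take $t=T_w$ and the corresponding $m$. By (17), $\Gamma+H_t\preceq(1+\epsilon)V_t$. Hence
$$\|\xi_t\|^2_{(\Gamma+H_t)^{-1}}>\frac w{1+\epsilon},\qquad\log\frac{\det(\Gamma+H_t)}{\det\Gamma}\le d\log\frac{CdL^3K}{\epsilon p_w}.$$
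The Gaussian tail satisfies $1/p_w\le C_\kappa e^{(1+\epsilon)\alpha w/2}$. A union bound over $m$ therefore gives
$$\mathbb P(\mathcal G\cap\{W>w\})\le K_1^{\,d}e^{-\lambda w},$$
where
$$K_1=C_\kappa(dL/\alpha)^C,\qquad\lambda=\frac1{2(1+\epsilon)}-\frac{(1+\epsilon)\alpha d}4 .$$
This holds for all integers $w\ge0$, since the event is empty for $w>CdL$.

*Step 4: expected regret.* Let $\lambda'=(1+\epsilon)\alpha/4$. Then $\lambda-\lambda'\ge\kappa/4-\epsilon=\kappa/8$. With $w_0=\lceil8d\log K_1/\kappa\rceil$,
$$\mathbb E\big[e^{\lambda'\lceil W\rceil}\mathbf 1_{\mathcal G}\big]\le e^{\lambda'w_0}+\sum_{w\ge w_0}e^{\lambda'(w+1)}K_1^{\,d}e^{-\lambda w}\le C_\kappa K_1^{4\alpha d/\kappa}.$$
On $\mathcal G$, apply (16) with $w=\lceil W\rceil$, for which $T_w=T+1$. This gives
$$\mathrm{Reg}(T)\le C_\kappa\sqrt{LKT}\,e^{\lambda'\lceil W\rceil}.$$
The complement of $\mathcal G$ contributes at most $4$ to the expected regret. Since $K=O(d^2L^2/\alpha)$ and $\alpha d<2$, the theorem follows. ∎
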